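# On Heterogeneous Coded Distributed Computing with Four and Five Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Coded Distributed Computing on nodes of unequal storage, with uncoded file placement, evenly assigned Reduce functions, independent intermediate values, and a suitably divisible number of files. Kiamari, Wang and Avestimehr found the minimum communication load for $K=3$ nodes. We find it for $K=4$ and $K=5$, for all storage sizes. It is the maximum of four, respectively nine, affine functions of a vector obtained from the storage sizes by water-filling. The converse allows nonlinear coding and joint decoding of messages from different nodes. For general $K$, we find the minimum load when all nodes whose storage is below the water-filling threshold, except possibly one, store at most a fraction $1/(K-1)$ of the files.

## I. Introduction

Frameworks such as MapReduce [1] spread a computation over many nodes, which must then exchange intermediate results. This exchange often takes much of the running time. Coded Distributed Computing (CDC) [2] shortens it by mapping each file at several nodes, so that one coded broadcast serves several receivers. For nodes of equal storage, the optimal tradeoff was found in [2].

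Unequal storage is much less understood. Kiamari, Wang and Avestimehr [3] solved the case $K=3$ and proposed a heuristic for larger clusters. The closest later work is by Ibrahim, Zewail and Yener [4], who studied the corresponding device-to-device caching problem. They obtained the exact load under uncoded placement in four cases: three nodes, total storage at most $2$ libraries, total storage at least $K-1$ libraries, and nearly equal storage sizes. Elsewhere they gave upper and lower bounds as linear programs and observed numerical agreement. To our knowledge, no complete characterization has been published for any $K\ge4$.

In this paper we give one for $K=4$ and $K=5$. For the achievability, water-filling turns the cluster into a system with one server and $K-1$ users, for which we construct the schemes. For the converse, the main difficulty is that a node may decode several messages jointly, so that a decoded bit cannot be charged to one sender. We instead charge each sender a conditional mutual information, and use monotonicity properties of these quantities to combine the bounds of different senders.

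For $K>5$, the same tools give the minimum load under a condition on the smallest nodes. The condition allows $K$ distinct storage sizes and does not restrict the total storage. The unrestricted problem for $K\ge6$ is not solved here.

Several ingredients come from coded caching. We use the scheme of Maddah-Ali and Niesen [5], the view of a device-to-device network as several server systems [4], [6], [7], and piggybacking of one user's data on another's [8], [9]. The three-user function $\Psi_3$ below is from [8]. Bounds obtained by ordering the receivers are from [10], [11]. Separate orderings for each sender appear in [4] and, for delivery without joint decoding, in [7]. Other work on heterogeneous CDC changes the assignment of Reduce functions and proves constant-factor guarantees [12], [13], or fixes the placement in advance [14].

## II. System Model and Main Results

We use the model of [3]. There are $K$ nodes and $N$ files. Node $k$ stores $M_k=m_kN$ files, and every file is stored somewhere, so $r=\sum_km_k\ge1$. The output functions are divided evenly among the nodes. Let $v_{k,w}$ be the $T$ bits of intermediate values that node $k$ needs from file $w$. As in [2], [3], these values are independent and uniform.

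**Map Phase:** Node $k$ computes $U_k=\{v_{j,w}:1\le j\le K,\ w\text{ stored at }k\}$.

**Shuffle Phase:** Node $k$ broadcasts a fixed-length message $X_k$, an arbitrary function of $U_k$.

**Reduce Phase:** Node $k$ recovers $V_k=\{v_{k,w}\}_w$ from $U_k$ and $X_1,\dots,X_K$.

The load is the number of broadcast bits divided by $NT$. For rational $m_1\le\dots\le m_K$, let $L^*$ be its infimum over $N$, $T$ and all schemes. Our lower bounds hold for every $N$ and $T$. Our schemes meet them whenever $N$ is a multiple of an integer depending on $(m_k)$.

### A. Main Results

Let $d_k=1-m_k$. The *water level* $c$ is the largest solution of
$$\sum_{k=1}^{K-1}\max\{d_k,c\}=\sum_{k=1}^Kd_k .$$
It satisfies $d_{K-1}\le c\le1$. Put $y_k=\max\{d_k,c\}$ for $k<K$, and let $\ell\le K-2$ be the number of nodes with $d_k>c$. Then
$$y=(d_1,\dots,d_\ell,c,\dots,c),\qquad c=\frac{d_{\ell+1}+\dots+d_K}{K-1-\ell}.\tag{1}$$
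The integer $\ell$ is the heterogeneity level of [4]. With $W=3y_2+2y_3+y_4$, define
$$\begin{aligned}
\phi_1&=y_1,&\phi_2&=2y_1+y_2-1,&\phi_3&=3y_1+2y_2+y_3-3,\\
\phi_4&=\tfrac13(3y_1+2y_2+y_3-1),&\phi_5&=4y_1+W-6,&\phi_6&=\tfrac13(8y_1+W-6),\\
\phi_7&=\tfrac16(4y_1+W-1),&\phi_8&=\tfrac13(4y_1+W-3),&\phi_9&=\tfrac16(8y_1+W-3).
\end{aligned}$$
Let $\Psi_1=\phi_1$, $\Psi_2=\max_{i\le2}\phi_i$, $\Psi_3=\max_{i\le4}\phi_i$ and $\Psi_4=\max_{i\le9}\phi_i$.

**Theorem 1:** In the model above, for $K\in\{3,4,5\}$ and all storage sizes,
$$L^*=\Psi_{K-1}(y).$$

*Proof:* Section III gives the achievability and Section IV the converse. ∎

**Remark 1.** For $K=3$, the vector $y$ is $(d_1,d_2+d_3)$ or $(\frac{3-r}2,\frac{3-r}2)$. This gives the four expressions $1-m_1$, $3-m_1-r$, $\frac{3-r}2$ and $\frac{7-3r}2$ of [3]. For $K=4,5$, the range not characterized in [4] is $\ell\ge1$ and $2<r<K-1$.

For general $K$, put $z_i=1-m_1-\dots-m_i$, with $z_0=1$. For integers $0\le\sigma<\tau<n$, define
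$$\Lambda^n_{\sigma,\tau}(\mu,\nu)=\frac{n\big(2\tau+1-2(\tau-\sigma)\mu-\nu\big)-\sigma(\sigma+1)}{\tau(\tau+1)} .$$
Let $G_n(\mu,\nu)$ be the maximum of $0$, $1-\mu$ and all the $\Lambda^n_{\sigma,\tau}(\mu,\nu)$.

**Theorem 2:** Let $K\ge3$, $\ell\ge1$ and $z=z_{\ell-1}$. If $\ell\ge2$, assume that $(K-\ell)m_{\ell-1}\le z$. Then
$$L^*=\sum_{i=1}^{\ell-1}z_i+z\,G_{K-\ell}\Big(\frac{m_\ell}{z},\ 1+\frac{m_{\ell+1}+\dots+m_K-1}{z}\Big).$$

*Proof:* See Section V. ∎

**Remark 2.** The assumption implies $z>0$, and it holds if $m_{\ell-1}\le1/(K-1)$. It also holds if $r\le2$, because $\sum_{k<K}(1-y_k)=r-1$. If $\ell=0$, the minimum load is that of the homogeneous system with the same total storage [2], [4].

## III. The Achievability of Theorem 1

We begin with the example $(M_1,\dots,M_5,N)=(6,8,8,16,16,18)$, where uncoded shuffling sends 36 values. Let node 5 store nine of the files and act as a server for them. Among nodes $1,\dots,4$, place two of these files at each of the sets $\{2,3\}$, $\{2,4\}$, $\{3,4\}$, and three at $\{1,4\}$. Write $v_k(S)$ for the values that node $k$ needs from the batch placed at $S$. Node 5 sends
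$$v_2(34)\oplus v_3(24)\oplus v_4(23),\quad (v_1(24),v')\oplus v_2(14),\quad (v_1(34),v'')\oplus v_3(14),\tag{2}$$
where $v',v''$ are the two values in $v_1(23)$. This takes 8 transmissions. Treating the other nine files in the same way, with nodes 4 and 5 exchanged, gives 16 in total. Here $y=(\frac23,\frac59,\frac59,\frac29)$ and $N\Psi_4(y)=16$.

In general, a *server system* has $n$ users and one sender that stores all files. We call $(y,L)$ *feasible* if load at most $L$ can be achieved when user $k$ misses at most a fraction $y_k$ of the files. Splitting the library shows that mixtures of feasible pairs are feasible. For rational data, all proportions below can be taken rational.

We often use the scheme of [5]. It divides the files evenly among the $t$-subsets of users and sends $\bigoplus_{k\in S}v_k(S\setminus k)$ for every $(t+1)$-subset $S$. It has $y_k=1-t/n$ and load $(n-t)/(t+1)$.

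**Lemma 1:** For any $K$, if $y$ is given by (1) and $(y,L)$ is feasible, then $L^*\le L$.

*Proof:* The nonincreasing vectors $(y,0)$ and $d$ have the same sum, and $y_k\ge d_k$ for $k<K$. Thus $(y,0)$ majorizes $d$, so $d$ is a convex combination of permutations of $(y,0)$ [15]. Split the library in these proportions. In each part, one node stores everything and acts as the server. ∎

**Lemma 2:** For $n\le4$ and $1\ge y_1\ge\dots\ge y_n\ge0$, the pair $(y,\Psi_n(y))$ is feasible.

These two lemmas give the achievability. We prove Lemma 2 by induction on $n$, the case $n=1$ being trivial. We call $\phi_i$ *active* at $y$ if it attains the maximum defining $\Psi_n(y)$.

### A. $y_n=0$ or $y_1=1$

If $y_n=0$, remove user $n$. If $y_1=1$, send $V_1$ uncoded and remove user 1. These schemes suffice because
$$\Psi_n(y)\ge\Psi_{n-1}(y_1,\dots,y_{n-1}),\qquad \Psi_n(1,y')\ge1+\Psi_{n-1}(y').\tag{3}$$
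For the second inequality, note that $\phi_2,\phi_3,\phi_5,\phi_6$ at $(1,y')$ equal $1+\phi_1,\dots,1+\phi_4$ at $y'$.

### B. $\phi_1$ is active

We may assume $y_1<1$. From $\phi_2\le\phi_1$ we get $y_2\le1-y_1$. Store a fraction $y_1$ of the files at all users except user 1. Store the rest at user 1, and apply to it the scheme for users $2,\dots,n$. For $n=4$, the message of that scheme has length at most
$$\max\Big\{y_2,\ \ 2y_2+y_3-(1-y_1),\ \ W-3(1-y_1),\ \ \tfrac13\big(W-(1-y_1)\big)\Big\}.$$
The four terms are at most $y_1$, by $y_2\le y_1$, $\phi_4\le\phi_1$, $\phi_9\le\phi_1$ and $\phi_7\le\phi_1$, respectively. For $n=2$ only the first term occurs, and for $n=3$ only the first two.

Send the XOR of this message, padded with zeros, and the values missed by user 1. User 1 knows the former and all other users know the latter. The load is $y_1$.

### C. $n=4$ and $\phi_2$ is active

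Here $y_1+y_2\ge1$. Put $\kappa=(1-y_1)/y_1$ and $\pi=(1-y_2)/y_1$, so that $0\le\kappa\le\pi\le1$. Divide all sizes by $y_1$. The library then has size $1+\kappa$, users 1 and 2 miss $1$ and $1+\kappa-\pi$, and the target load is $2-\pi$.

Users 3 and 4 miss $\xi_3=y_3/y_1$ and $\xi_4=y_4/y_1$. The conditions $y_3\le y_2$ and $\phi_3,\phi_4,\phi_6,\phi_9,\phi_8\le\phi_2$ become
$$\xi_3\le\min\{\kappa+1-\pi,\ \kappa+\pi,\ 2-\kappa-\pi\},\qquad 2\xi_3+\xi_4\le\min\{1+3\kappa,\ 4-3\pi,\ 2\}.$$
Let $\alpha(x)=\min\{x,1-x\}$ and $\beta(x)=\min\{3\alpha(x),1\}$. Using $\kappa\le\pi$ and $\xi_4\le\xi_3$, we obtain
$$\xi_3\le\alpha(\kappa)+\alpha(\pi),\qquad 2\xi_3+\xi_4\le\beta(\kappa)+\beta(\pi).\tag{4}$$

Define $\gamma=(\alpha,\beta-2\alpha)$ and $\gamma'=(\beta/3,\beta/3)$. By (4), the vector $(\xi_3,\xi_4)$ is coordinatewise at most some point of the segment from $\gamma'(\kappa)+\gamma'(\pi)$ to $\gamma(\kappa)+\gamma(\pi)$. Indeed, take the first endpoint if $3\xi_3\le\beta(\kappa)+\beta(\pi)$, and otherwise take the point with first coordinate $\xi_3$. So it suffices to treat the two endpoints.

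The function $\gamma$ interpolates linearly between the values
$$(0,0),\ (\tfrac13,\tfrac13),\ (\tfrac12,0),\ (\tfrac13,\tfrac13),\ (0,0)\quad\text{at}\quad x=0,\ \tfrac13,\ \tfrac12,\ \tfrac23,\ 1 .$$
The function $\gamma'$ does the same with $x=\frac12$ omitted. Hence all sizes are affine on each cell of the corresponding grid in the triangle $\kappa\le\pi$. By mixing, it suffices to treat the grid points, with $(\xi_3,\xi_4)=\gamma(\kappa)+\gamma(\pi)$.

For each grid value $x$, a block of size $x$ can be placed so that users 3 and 4 miss $\gamma(x)$ and are served by a packet of length at most $1-x$. For $x=\frac13,\frac12,\frac23,1$, store it at neither user, at user 4, half at each, and at both, respectively. This handles two sides of the triangle.

- If $\kappa=0$, store such a block of size $\pi$ also at user 2, and store the other files at users 3 and 4. Send $V_1$, and the XOR of the packet with the values missed by user 2.
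- If $\pi=1$, store such a block of size $\kappa$ also at user 1, and store the other files at users 2, 3 and 4. Concatenate the packet with the values missed by user 2, and XOR the result with those missed by user 1.

The six remaining grid points are listed below, scaled to integers. In each XOR, every intended receiver stores the files of the other terms.

| $(\kappa,\pi)$ | Placement | Files missed | Transmissions | Total |
|---|---|---|---|---|
| $(\frac23,\frac23)$ | one file at each of 13, 14, 23, 24, 34 | 3, 3, 2, 2 | $\bigoplus_{k\in S}v_k(S\setminus k)$ for each triple $S$, omitting empty terms | 4 |
| $(\frac12,\frac23)$ | the nine files of the example | 6, 5, 5, 2 | see (2) | 8 |
| $(\frac13,\frac23)$ | one at each of 1, 23, 24, 34 | 3, 2, 2, 2 | $v_2(34)\oplus v_3(24)\oplus v_4(23)$; $(v_1(23),v_1(34),v_1(24))\oplus(v_2(1),v_3(1),v_4(1))$ | 4 |
| $(\frac12,\frac12)$ | one at each of 14, 24, 34 | 2, 2, 2, 0 | $v_j(k4)\oplus v_k(j4)$ for $j<k\le3$ | 3 |
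| $(\frac13,\frac12)$ | two at 1; three at each of 24, 34 | 6, 5, 5, 2 | $v_2(34)\oplus v_3(24)$; $(v_1(24),v_1(34))\oplus(v_2(1),v_4(1),v_3(1))$ | 9 |
| $(\frac13,\frac13)$ | one at each of 1, 2; two at 34 | 3, 3, 2, 2 | $v_1(2)\oplus v_2(1)$; $v_j(34)\oplus(v_3(j),v_4(j))$ for $j=1,2$ | 5 |

### D. The remaining regimes

Let $o$ be a point with equal coordinates at which the scheme of [5] achieves $\Psi_n(o)$. Suppose that $\phi$ is active at both $o$ and $y\ne o$. Follow the ray from $o$ through $y$ to the last point $y^*$ of the unit cube at which $\phi$ is active. The coordinates stay sorted, and by mixing it suffices to prove the lemma at $y^*$.

Functions that agree at $o$ keep their order along the ray. Therefore either $y^*$ falls under case A, or a function that is inactive at $o$ is active at $y^*$.

For $n=2$ take $o=(\frac12,\frac12)$, where both functions are active. For $n=3$ take $o=(\frac23,\frac23,\frac23)$, where $\phi_2,\phi_3,\phi_4$ are active. Cases A and B then finish the proof.

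Let $n=4$, and suppose first that $\phi\in\{\phi_3,\phi_5,\phi_6\}$ is active. Take $o=(\frac34,\frac34,\frac34,\frac34)$, where $\phi_3,\phi_5,\phi_6,\phi_8$ are active. We must show that $y^*$ falls under A, B or C. It is enough to show that, at $y^*$, each of $\phi_4,\phi_7,\phi_9$ is inactive or at most $\phi_2$. We drop the star and use
$$3(\phi_2-\phi_4)=3y_1+y_2-y_3-2,\qquad 6(\phi_2-\phi_9)\ge4y_1-3,$$
$$6(\phi_9-\phi_7)=4y_1-2,\qquad 6(\phi_8-\phi_9)=W-3.$$

- If $y_1\ge\frac34$, then $\phi_4,\phi_7,\phi_9\le\phi_2$.
- If $y_1<\frac34$, then $\phi_5,\phi_6<\phi_8$, so $\phi=\phi_3\ge\phi_2$. This means $y_1+y_2+y_3\ge2$, which gives $\phi_4\le\phi_2$ and $y_1\ge\frac23$. Also $W\ge\frac52(y_2+y_3)>3$, so $\phi_7<\phi_9<\phi_8$.

Finally, suppose that one of $\phi_4,\phi_7,\phi_8,\phi_9$ is active. All four are active at $o=(\frac12,\frac12,\frac12,\frac12)$, so $y^*$ falls under a case already treated. This proves Lemma 2. ∎

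## IV. Converse of Theorem 1

We measure entropy in units of $NT$ bits and bound $R=H(X_1,\dots,X_K)$, which is at most the load. The lemmas of this section hold for every placement and do not require the $m_k$ to be sorted.

Let $Z$ be the set of nodes that miss a uniformly random file, and put $f_B=\Pr(B\subseteq Z)$. Let $Y_A=(U_k,V_k)_{k\in A}$. For a *step* $(A,k)$, meaning a set $A$ of nodes and a node $k\notin A$, define
$$R_j=H(X_j\mid X_{>j}),\qquad e_j(A,k)=I(X_j;V_k\mid X_{>j},Y_A,U_k),\qquad E_i=\sum_{j\le i}e_j .$$
Thus $R=\sum_jR_j$. A *chain* $[k_1k_2\cdots]$ is a sequence of distinct nodes. Its steps are the pairs $(\{k_1,\dots,k_{u-1}\},k_u)$.

**Lemma 3:**

1. For every chain and every $j$, $R_j$ is at least the sum of $e_j$ over the steps of the chain.
2. $e_j(A,k)=0$ for $j\in A\cup k$, and $E_K(A,k)=f_{A\cup k}$.
3. $E_i(A,k)=H(V_k\mid X_{>i},Y_A,U_k)$. In particular, it is nonincreasing in $A$.
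4. $R_1+\dots+R_i\ge(K-i)f_{\{i+1,\dots,K\}}$.

*Proof:* Part 1 follows by iterating
$$H(X_j\mid X_{>j},Y_A)\ge H(X_j\mid X_{>j},Y_A,U_k)=e_j(A,k)+H(X_j\mid X_{>j},Y_{A\cup k}).$$
Part 3 follows from the chain rule and decodability at node $k$. Part 2 holds because $X_j$ is a function of $U_j$, and by part 3 with independence of the values.

For part 4, give senders $1,\dots,i$ the same ordering of $B=\{i+1,\dots,K\}$. Each of its steps contributes $E_i(A,k)\ge E_i(B\setminus k,k)=f_B$. ∎

We apply the lemma by giving each sender weighted chains of total weight at most $h$. A step $(A,k)$ is *covered with weight $b$* if every sender outside $A\cup k$ uses it with weight at least $b$. By parts 1 and 2, such a step contributes $bf_{A\cup k}$ to a lower bound on $hR$.

**Lemma 4:** For $K\ge3$ and $0\le i\le K-2$,
$$\binom{K-1}2R\ge\sum_{k\le i}(K-k)d_k+\frac{K-i}2\sum_{k>i}d_k-1 .$$

*Proof:* Each sender uses all pairs $k<l$ of other nodes. It uses $[kl]$ with weight 1 if $k\le i$, and otherwise uses $[kl]$ and $[lk]$ with weight $\frac12$ each. The step $(\emptyset,k)$ is covered with weight $K-k-1$ if $k\le i$, and with weight $(K-i-2)/2$ otherwise. The second steps contribute
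$$\sum_{k<l}f_{kl}=\mathbb E\tbinom{|Z|}2\ge\mathbb E|Z|-1=\sum_kd_k-1.\qquad∎$$

**Lemma 5:** For $n=K-1$ and $0\le\sigma<\tau<n$, we have $R\ge\Lambda^n_{\sigma,\tau}(m_1,\ m_2+\dots+m_K)$.

*Proof:* Put $\mathcal T=\{2,\dots,K\}$, $\lambda=\frac n{\tau(\tau+1)}$ and $p=\frac{\sigma(\sigma+1)}{\tau(\tau+1)}\le\frac\sigma{\sigma+1}$. Sender 1 uses a uniformly random ordering of $\mathcal T$. Sender $j\in\mathcal T$ uses a uniformly random ordering of $\mathcal T\setminus j$, preceded by node 1 with probability $1-p$.

Let $\langle\cdot\rangle_u$ denote the average over the $n\binom{n-1}u$ steps inside $\mathcal T$ with $|A|=u$. A random ordering of $\mathcal T\setminus j$ uses each such step avoiding $j$ with probability $1/\big((n-1)\binom{n-2}u\big)$. With $\omega_u=n/(n-1-u)$, Lemma 3 gives
$$R\ge(1-p)\Big[d_1+\sum_{u=0}^{n-2}\omega_u\langle f_{1\cup A\cup k}\rangle_u\Big]+\sum_{u=0}^{n-2}p\,\omega_u\langle f_{A\cup k}-e_1\rangle_u+\sum_{u=0}^{n-1}\langle e_1\rangle_u.\tag{5}$$

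Say that a file has *class* $s$ if exactly $s$ nodes of $\mathcal T$ store it, and let $a_s$ be the fraction of such files. A random $(u+1)$-subset of $\mathcal T$ misses such a file with probability $q_s(u)=\binom{n-s}{u+1}/\binom n{u+1}$. We have
$$\sum_uq_s(u)=\frac{n-s}{s+1},\qquad \sum_u\omega_uq_s(u)=\frac{n-s}s\quad(s\ge1).\tag{6}$$
The first sum is the expected number of items preceding all of $s$ marked items in a random ordering of $n$ items. The second is the same sum for $(n-1,s-1)$. Hence each class-$s$ file not stored at node 1 contributes $n/s$ to the bracket in (5).

*The share of sender 1.* Let $V_k^s$ be the class-$s$ part of $V_k$. By Lemma 3, $e_1=\sum_s\epsilon_s$, where
$$\epsilon_s(A,k)=H(V_k^s\mid V_k^0,\dots,V_k^{s-1},X_{\mathcal T},Y_A,U_k).$$
For $a_s>0$ and $u<n-s$, write $\langle\epsilon_s\rangle_u=a_sq_s(u)\rho_s(u)$, where $0\le\rho_s(u)\le1$. For larger $u$, $\langle\epsilon_s\rangle_u=0$. Also $\rho_0\equiv1$, since $V_k^0$ is independent of $(X_{\mathcal T},Y_A,U_k)$.

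We claim that $\rho_s$ is nonincreasing. Expand $\epsilon_s(A,k)$ file by file with the chain rule. Adding a node $l\in\mathcal T\setminus(A\cup k)$ to $A$ increases no term, and it makes the terms of files stored at $l$ zero. Each file with a nonzero term is stored at exactly $s$ of the $n-u-1$ choices of $l$. Averaging gives
$$\langle\epsilon_s\rangle_{u+1}\le\frac{n-u-1-s}{n-u-1}\langle\epsilon_s\rangle_u=\frac{q_s(u+1)}{q_s(u)}\langle\epsilon_s\rangle_u ,$$
which proves the claim.

Class $s\ge1$ contributes
$$a_s\sum_uq_s(u)\big[p\,\omega_u(1-\rho_s(u))+\rho_s(u)\big]$$
to the last two sums in (5). The sequence $\rho_s$ is a mixture of sequences $\mathbf 1\{u<u_0\}$. As $u_0$ grows, the contribution of such a sequence changes by $a_sq_s(u_0)(1-p\,\omega_{u_0})$. These increments can change sign only from positive to negative, so the minimum occurs at $\rho_s\equiv0$ or $\rho_s\equiv1$. By (6), class $s$ contributes at least $a_sg(s)$, where
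$$g(0)=n,\qquad g(s)=\min\Big\{p\,\frac{n-s}s,\ \frac{n-s}{s+1}\Big\}\quad(s\ge1).$$

*Linearization.* Let $\theta_i(s)=\frac{n(2i+1-s)}{i(i+1)}-1$. This is the line through the values of the convex function $n/s-1$ at $i$ and $i+1$, so it is at most that function at every positive integer. We claim that
$$g(s)\ge\lambda(2\sigma+1-s)-p,\qquad g(s)\ge p\,\theta_\tau(s).\tag{7}$$
For $\sigma=0$ this is immediate. For $\sigma\ge1$, the first right-hand side is $p\,\theta_\sigma(s)$. If $s\ge\sigma$, then $g(s)=p(n/s-1)$, and (7) follows. If $s<\sigma$, then $\theta_\sigma(s)\ge\max\{0,\theta_\tau(s)\}$, and the tangent to $1/x$ at $\sigma+1$ gives
$$\frac{n-s}{s+1}\ge\frac{(n+1)(2\sigma+1-s)}{(\sigma+1)^2}-1\ge\frac{\sigma}{\sigma+1}\theta_\sigma(s)\ge p\,\theta_\sigma(s).$$
This proves (7).

Thus a file stored at node 1 contributes at least $\lambda(2\sigma+1-s)-p$ to (5). Any other file contributes at least $(1-p)n/s+p\,\theta_\tau(s)\ge\lambda(2\tau+1-s)-p$. The mean class is $m_2+\dots+m_K$, so averaging over the files proves the lemma. ∎

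**Lemma 6:** Suppose that $R\ge\lambda_0-\sum_{k>i}\lambda_km_k$ holds for every system consisting only of nodes $i+1,\dots,K$. Let $0\le\lambda\le\min\{\lambda_{i+1},\dots,\lambda_K,\ K-i,\ (1+\lambda_0)/2\}$. Then every $K$-node system satisfies
$$R\ge z_1+\dots+z_i+\lambda_0z_i+\lambda(1-z_i)-\sum_{k>i}\lambda_km_k.\tag{8}$$

*Proof:* First let $i=1$, and let $a$ be the fraction of files stored only at node 1. Lemma 3(4) gives $R_1\ge(K-1)a$. Decodability at node 1 gives
$$H(X_{>1})\ge H(X_{>1}\mid U_1)=z_1+H(X_{>1}\mid Y_1).$$
For each fixed value of $Y_1$, nodes $2,\dots,K$ run a valid scheme on the files missed by node 1. Let $m_k'N$ be the number of these files stored at node $k$. The hypothesis gives $H(X_{>1}\mid Y_1)\ge\lambda_0z_1-\sum_{k>1}\lambda_km_k'$.

Moreover, $\sum_{k>1}\lambda_k(m_k-m_k')\ge\lambda(m_1-a)$. Adding the bounds and using $\lambda\le K-1$ proves (8) for $i=1$.

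The resulting bound has constant term $1+\lambda_0$, and the new node has coefficient $1+\lambda_0-\lambda\ge\lambda$. We can therefore repeat the step with the same $\lambda$. After $i$ steps the constant term is $i+\lambda_0$, and node $j\le i$ has coefficient $i-j+1+\lambda_0-\lambda$. This is (8). ∎

**Corollary 1:** Let $i\ge0$ and $n=K-i-1\ge2$. For each affine function $\lambda_0-\lambda'\mu-\lambda\nu$ in the definition of $G_n$,
$$R\ge z_1+\dots+z_i+\lambda_0z_i+\lambda(1-z_i)-\lambda'm_{i+1}-\lambda\sum_{k>i+1}m_k .$$

*Proof:* Apply Lemma 6 to $R\ge0$, to the cut-set bound $R\ge1-m_{i+1}$, or to Lemma 5. In the last case, $\lambda\le n/2$, $\lambda'\ge2\lambda$ and $1+\lambda_0\ge3\lambda$. ∎

We now take $K=5$ and show that the load is at least $\phi_i(y)$ for every $i$.

### A. Converse for $\ell=0$

By [2, Lemma 1], the load is at least the average over the files of $(5-s)/s$, where $s$ is the number of copies of the file. Hence it is at least the piecewise linear interpolation of these values at $r=5-4c$.

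At $c=0,\frac14,\frac12,\frac34,1$, this interpolation and $\Psi_4(c,c,c,c)$ both equal $0,\frac14,\frac23,\frac32,4$. Since $\Psi_4$ is convex, it lies below the interpolation in between.

### B. Converse for $\ell=1$

Here $y=(d_1,c,c,c)$ and $m_2+\dots+m_5=4-3c$. The cut-set bound gives $\phi_1$. Lemma 5 with
$$(\sigma,\tau)=(0,1),\ (0,2),\ (0,3),\ (1,2),\ (1,3),\ (2,3)$$
gives $\phi_5,\phi_6,\phi_2,\phi_8,\phi_9,\phi_7$, respectively. At such a point $y$, we have $\phi_3=\frac14\phi_5+\frac34\phi_6$ and $\phi_4=\frac12(\phi_7+\phi_9)$.

### C. Converse for $\ell=2$

Here $y=(d_1,d_2,c,c)$ and $2c=d_3+d_4+d_5$. Corollary 1 with $i=1$, applied to $0$, $1-\mu$, $\Lambda^3_{0,2}$, $\Lambda^3_{0,1}$ and $\Lambda^3_{1,2}$, gives $\phi_1,\phi_2,\phi_3,\phi_5,\phi_6$. Lemma 4 with $i=2$ gives $\phi_7$.

For the other three bounds we use the chains below. The letters $a,b$ run over distinct nodes of $\{3,4,5\}$ other than the sender, and each resulting chain has the stated weight. Senders 1 and 2 each have unused weight at least $\eta$, which contributes $3\eta f_{345}$ by Lemma 3(4).

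| Bound | $h$ | Senders 3, 4, 5 | Sender 2 | Sender 1 | $\eta$ |
|---|---|---|---|---|---|
| $\phi_4$ | 3 | $[12],\ \frac12[1a],\ \frac12[2a]$ | $\frac23[1a]$ | $\frac23[2a]$ | $1$ |
| $\phi_8$ | 3 | $\frac12[12a],\ \frac12[1ab],\ \frac12[2ab]$ | $\frac13[1ab],\ \frac1{12}[a1b]$ | $\frac13[2ab],\ \frac1{12}[a2b]$ | $\frac12$ |
| $\phi_9$ | 6 | $2[12],\ \frac32[1a],\ \frac12[2ab]$ | $\frac53[1a]$ | $\frac12[2ab]$ | $1$ |

Every step used by senders 3, 4, 5 is covered with the weight they give it. This is immediate except for the steps $(1a,b)$ and $(2a,b)$ in the second row.

In that row, sender 2 uses $(1a,b)$ with weight $\frac5{12}$ instead of $\frac12$, but it has a surplus of $\frac16$ on $(1,b)$. By Lemma 3,
$$e_2(1,b)=E_2(1,b)\ge E_2(1a,b)=e_2(1a,b),$$
so the surplus makes up the deficit for both choices of $a$. The same argument applies to sender 1.

Let $s=|Z\cap\{1,2\}|$, $t=|Z\cap\{3,4,5\}|$ and $\chi_k=\mathbf 1\{k\in Z\}$. Collecting the covered steps gives
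$$\begin{aligned}
3R&\ge2d_1+d_2+\mathbb E\Big[\tbinom s2+\tfrac{st}2+3\cdot\mathbf 1_{t=3}\Big]\\
&\ge2d_1+d_2+\mathbb E\big[s+\tfrac t2-1\big]=3\phi_4,\\[4pt]
3R&\ge2d_1+d_2+\mathbb E\Big[\tbinom s2\big(1+\tfrac t2\big)+s\big(\tfrac t2+\tbinom t2\big)+\tfrac32\mathbf 1_{t=3}\Big]\\
&\ge2d_1+d_2+\mathbb E\big[2s+\tfrac{3t}2-3\big]=3\phi_8,\\[4pt]
6R&\ge\mathbb E\Big[\chi_1\big(5+2\chi_2+\tfrac{3t}2\big)+\chi_2\big(1+\tfrac t2+\tbinom t2\big)+3\cdot\mathbf 1_{t=3}\Big]\\
&\ge\mathbb E\big[8\chi_1+3\chi_2+\tfrac{3t}2-3\big]=6\phi_9 .
\end{aligned}$$
In each pair, the second inequality holds pointwise. For the first two pairs, check $s=0,1,2$ using $\binom t2\ge t-1$. For the third, check $\chi_1=1$, then $(\chi_1,\chi_2)=(0,1)$, then $(0,0)$.

### D. Converse for $\ell=3$

Here $y=(d_1,d_2,d_3,d_4+d_5)$. Seven of the bounds follow quickly.

- The bounds $\phi_1$ and $\phi_2$ are the same as in case C.
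- Corollary 1 with $i=2$, applied to $1-\mu$ and $\Lambda^2_{0,1}$, gives $\phi_3$ and $\phi_5$.
- Lemma 4 with $i=3$ gives $\phi_7$.
- For a system of four nodes labelled $2,\dots,5$, Lemma 4 with $i=2$ reads $R\ge2-m_2-\frac23m_3-\frac13(m_4+m_5)$. Lemma 6 with $\lambda=\frac13$ turns this into $\phi_6$.
- Giving every sender $[12],[13],[23]$ yields $3R\ge2d_1+d_2+f_{12}+f_{13}+f_{23}\ge3\phi_4$.

For $\phi_8$ and $\phi_9$ we use the following chains.

| Sender | $\phi_8$ ($h=3$) | $\phi_9$ ($h=6$) |
|---|---|---|
| 5 | $[124],[134],[234]$ | $2[12],\ 2[13],\ [14],\ [234]$ |
| 4 | $[125],[135],[235]$ | $2[12],\ 2[13],\ [15],\ [235]$ |
| 3 | $[125],[145],[245]$ | $2[12],\ 2[14],\ [15],\ [245]$ |
| 2 | $[135],[145],[345]$ | $2[13],\ 2[14],\ [15],\ [345]$ |
| 1 | $[235],[245],[345]$ | $[234],\ [235],\ [245],\ [345]$ |

For $\phi_8$, the step $(\emptyset,1)$ is covered with weight 2. The steps $(\emptyset,2)$, $(a,b)$ and $(ab,5)$ for $a<b\le3$, and $(a4,5)$ for $a\le3$, are covered with weight 1. The unused terms include
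$$\big[e_5(12,4)+E_3(1,4)\big]+\big[e_5(23,4)+E_3(2,4)\big]+\big[e_5(13,4)+E_3(3,4)\big].$$
By parts 2 and 3 of Lemma 3, this is at least $f_{124}+f_{234}+f_{134}$. Now let $s=|Z\cap\{1,2,3\}|$ and $t=|Z\cap\{4,5\}|$. Then
$$3R\ge2d_1+d_2+\mathbb E\Big[\tbinom s2(1+t)+s\mathbf 1_{t=2}\Big]\ge2d_1+d_2+\mathbb E[2s+t-3]=3\phi_8 .$$
For $t=0,1,2$, the pointwise differences are $\frac12(s-2)(s-3)$, $(s-1)(s-2)$ and $\frac12(s-1)(3s-2)$. All are nonnegative at integers.

For $\phi_9$, the covered steps give
$$\begin{aligned}
6R&\ge\mathbb E\big[\chi_1(5+2\chi_2+2\chi_3+t)+\chi_2+\chi_2\chi_3(1+t)+(\chi_2+\chi_3)\mathbf 1_{t=2}\big]\\
&\ge\mathbb E[8\chi_1+3\chi_2+2\chi_3+t-3]=6\phi_9 .
\end{aligned}$$
The pointwise inequality is clear if $\chi_1=1$ or $\chi_2=\chi_3$. Otherwise it reduces to $\mathbf 1_{t=2}\ge t-1$. This completes the converse for $K=5$.

### E. Converse for $K=4$ and $K=3$

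Given a four-node scheme of load $L$, add a node with no storage and send it all its values uncoded. The new scheme has load $1+L$ and water-filled vector $(1,y)$. By (3),
$$1+L\ge\Psi_4(1,y)\ge1+\Psi_3(y).$$
The same argument passes from $K=4$ to $K=3$. Theorem 1 is proved. ∎

## V. The Minimum Load for General $K$ under the Condition of Theorem 2

The converse of Theorem 2 is Corollary 1 with $i=\ell-1$. For the achievability, we first treat a server system in which one user is smaller than the others.

**Lemma 7:** Consider $n\ge2$ users, where user 1 may store a fraction $\mu$ of the files and each other user a fraction $\mu'\ge\mu$. Values above 1 are allowed. Load $G_n(\mu,\nu)$ is achievable, where $\nu=1+(n-1)\mu'$. In the placement used, the users can be assigned pairwise disjoint sets of their stored files, each of size $\min\{\mu,1/n\}$.

*Proof:* For $0\le\sigma<\tau\le n$, define a scheme $P_{\sigma,\tau}$ with two parts. The first part has size $\sigma/n$. It is stored at user 1 and divided evenly among the $(\sigma-1)$-subsets of the other users. The second part, of size $1-\sigma/n$, is divided evenly among their $(\tau-1)$-subsets. Form the packets of [5] for users $2,\dots,n$ in each part.

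If $\sigma\ge1$, the first part has one packet per $\sigma$-subset, with total length $1-\sigma/n$. This equals the demand of user 1. Divide each batch of the second part evenly among the $\sigma$-subsets of its holders, and XOR user 1's values from it onto the corresponding packets. User 1 knows the packets, and their receivers know the added values. If $\sigma=0$, serve user 1 uncoded. In both cases,
$$(\mu,\nu,\text{load})=\Big(\frac\sigma n,\ \frac{\sigma^2+(n-\sigma)\tau}n,\ \frac{n-\sigma}\tau\Big).$$

For $\sigma<\tau<n$, consider the cell in the $(\mu,\nu)$-plane with vertices $P_{\sigma,\tau}$, $P_{\sigma,\tau+1}$, $P_{\sigma+1,\tau+1}$ and $P_{\sigma+1,\tau}$. The last vertex is omitted if $\tau=\sigma+1$. Substitution shows that the load equals $\Lambda^n_{\sigma,\tau}$ at every vertex, so this load is achievable throughout the cell.

For fixed $\sigma\le n-2$, these cells fill the strip $\sigma\le n\mu\le\sigma+1$ from the line $\mu'=\mu$ to the segment $P_{\sigma,n}P_{\sigma+1,n}$. On that segment the load is $1-\mu$, which remains achievable for larger $\mu'$. For $\mu\ge1-1/n$, mixing $P_{n-1,n}$ with full storage gives $\max\{0,1-\mu\}$.

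It remains to find the disjoint sets. In $P_{\sigma,\tau}$ with $\sigma\ge1$, give user 1 a set of size $1/n$, taken evenly from the batches of the first part. Every remaining batch has a holder other than user 1, and we divide it evenly among these holders. By symmetry, each user receives $1/n$. The same is possible with full storage. In our mixtures, these schemes have total weight $\min\{n\mu,1\}$. ∎

We now construct the scheme for Theorem 2. By Lemma 1, it suffices to treat the server system with vector $y$. Put $n=K-\ell$.

- **Step 1:** Give users $i=1,\dots,\ell-1$ disjoint blocks $B_i$ of sizes $m_i$, stored at no other user.
- **Step 2:** The remaining files have size $z$. Apply Lemma 7 to them for the $n$ users $\ell,\dots,K-1$, with $\mu=m_\ell/z$ and $\mu'=(1-c)/z$. By (1), $(n-1)(1-c)=m_{\ell+1}+\dots+m_K-1$, so the load is at most the last term in Theorem 2.
- **Step 3:** For each $i<\ell$, choose pairwise disjoint sets $C_{ik}$, $k>i$, each of size $m_i$ and stored at user $k$. For $k<\ell$, take $C_{ik}\subseteq B_k$. For $k\ge\ell$, take it from the sets of Lemma 7. This is possible because $m_i\le\min\{m_\ell,z/n\}$.
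- **Step 4:** For each $i<\ell$, send user $i$'s values for all files outside $B_1\cup\dots\cup B_i$, at load $z_i$. On the positions of $C_{ik}$, add by XOR user $k$'s values for $B_i$.

In Step 4, user $i$ stores $B_i$ and user $k$ stores $C_{ik}$, so both decode. Every user thus receives all its missing values, and the total load is at most that stated in Theorem 2. ∎

## VI. Conclusion

For CDC with uncoded placement, independent intermediate values and evenly assigned Reduce functions, we determined the minimum load for four and five nodes with arbitrary storage. We also determined it for every $K$ under the storage condition of Theorem 2. In these cases it is optimal to give each file a single sender and to use only XORs, and the cluster has the same minimum load as a server system with $K-1$ water-filled users. We do not know whether this equivalence holds for all storage sizes when $K\ge6$.
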